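# What Does Possibilistic Radial Transport Learn? Uniform Shells, Bayesian Shells, and the Threshold Between Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possibilistic radial transport is designed to sample the maximum-entropy inner credal (MIC) distribution of an inferential model, which is uniform on every contour shell. It is trained with a soft depth penalty and a nearest-neighbor entropy estimate, using entropy weight $\gamma$ and $M$ points per shell. We determine what the minimizers of this loss converge to. At any fixed tuning, as $M\to\infty$, they distribute mass within each likelihood shell as the flat-prior Bayes posterior does. When the exact contour is used and $\gamma\to0$, the answer in dimension $d$ depends on $\gamma M^{2/(d-1)}$. We identify the limit when this quantity vanishes, when it diverges, and in between, where one universal function of the contour slope gives the shell density. For regular contours with a non-spherical peak, the MIC distribution is recovered if and only if $\gamma M^{2/(d-1)}\to0$. The two extreme limits can be nearly singular and can select opposite hypotheses. One extra loss term, the log-norm of the score, restores uniform shells at fixed tuning.

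## 1 Introduction

When a sampler is trained to maximize an estimate of entropy, which distribution does it end up sampling? We ask this question for possibilistic inferential models (IMs), which express uncertainty through a contour $\pi$ on the parameter space. Martin (2025a, 2025b) approximates an IM by drawing a contour depth uniformly and then drawing a parameter from the shell at that depth. Kim and Zhai (2026) turn this scheme into a *radial transport*, whose source radius encodes the depth. They prove that, under an exact depth constraint, maximizing within-shell entropy yields the shell-uniform MIC distribution.

Their algorithm relaxes both ingredients of that theorem. The constraint becomes a penalty, and the entropy becomes an average of log nearest-neighbor distances among $M$ points. One might expect the two relaxations to disappear together as the penalty stiffens and $M$ grows.

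We show that they work against each other. A soft constraint lets each shell thicken, more so where the contour is flat. A large batch detects this extra room and rewards the sampler for filling it. Mass is then allocated by volume instead of surface area, which is what a flat-prior posterior does. The thickness vanishes as the penalty stiffens, but the change of allocation remains. We locate the threshold between the two behaviors and describe the transition across it.

The distinction between surface and volume measures on a level set is classical. It separates rigid from stiff constraints in molecular simulation (Fixman, 1974; Lelièvre et al., 2010), and it appears in Laplace's method on manifolds (Hwang, 1980). Our correction is an analogue of Fixman's potential. Those results concern Gibbs measures, which involve no batch size. The theory of the Kozachenko–Leonenko (1987) estimator treats a fixed density or a smoothness class (Delattre and Fournier, 2017; Berrett et al., 2019). It does not cover a distribution optimized against the estimator, as happens in representation learning (Sablayrolles et al., 2019). Braun et al. (2026) use nearest-neighbor entropy maximization to sample uniformly on a constraint set.

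The closest mathematical results are those of Hardin, Saff and Vlasiuk (2020, 2022), who find the limiting distribution of deterministic configurations minimizing nearest-neighbor energies on a fixed set. We borrow the subdivision into cubes used there, which goes back to the thermodynamic limit (Fisher, 1964). Our points are independent draws from an optimized law, and the dimension they occupy is decided by the optimization. To our knowledge, the resulting crossover has not been described before.

Our results concern global minimizers of the expected loss, and convergence is weak. We make no claim about a particular finite network trained by stochastic gradients.

Section 2 reviews the transport and its loss. Section 3 gives the limit theorems. Section 4 discusses hypothesis selection and the correction, and Section 5 concludes. The proofs are in Appendix A.

## 2 Radial Transport and Its Training Loss

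### 2.1 Two Distributions on a Shell

Fix the data. Let $R$ be the relative likelihood and $\pi$ the IM contour on $\mathbb R^d$, where $d\ge2$, and put $m=d-1$. The cuts are $C_a=\{\pi\ge a\}$ and the shells are $L_a=\{\pi=a\}$. A depth $a\in(0,1)$ is *regular* if $L_a$ is nonempty and compact, and $\pi$ is $C^2$ with nonzero gradient near it. Writing $\mathcal A$ for surface measure, define two probability measures on a regular shell,
$$
d\nu_a\propto d\mathcal A,\qquad d\mu_a\propto\frac{d\mathcal A}{\|\nabla\pi\|}.
$$
When almost every depth is regular, set
$$
Q^{\rm MIC}=\int_0^1\nu_a\,da,\qquad Q^{\rm vol}=\int_0^1\mu_a\,da .
$$
Both are *inner credal*, meaning that $\pi(\Theta)$ is uniform under them. By the coarea formula, $\mu_a$ is Lebesgue measure conditioned on $\pi=a$. If $\pi$ is a strictly increasing function of $R$, it is also the flat-prior posterior conditioned on $\pi=a$. It equals $\nu_a$ exactly when $\|\nabla\pi\|$ is constant on $L_a$.

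### 2.2 The Training Loss

The source is $U=(1-A)V$, where $A\sim{\rm Unif}(0,1)$ and $V\sim{\rm Unif}(\mathbb S^{d-1})$ are independent. For a measurable map $T$, let $Q_T$ be the law of $T(U)$ and $K_T^a$ the law of $T((1-a)V)$. Every probability kernel $a\mapsto K^a$ arises this way, by the randomization argument in Kim and Zhai (2026, proof of Theorem 1).

For independent draws $X_1,\dots,X_M$ from a law $K$, put
$$
h_M(K)=m\,\mathbb E\log\min_{2\le j\le M}\|X_1-X_j\|.
$$
Up to a constant, this is the expected entropy estimate in their Algorithm 1. On a compact parameter box $\mathbb T$, the expected training loss is
$$
\mathcal L_M(T)=-\gamma\int_0^1h_M(K_T^a)\,da+\mathcal D(T).\tag{2.1}
$$
Here $\gamma>0$ is their weight $\gamma_h$, and $\mathcal D$ collects the depth and fidelity terms. These compare a smoothed stitched contour with $A$ and with tabulated values of $\pi$, using the score
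$$
S(p,q)=(p-q)^2-p\log q-(1-p)\log(1-q).
$$

The smoothed stitched contour at $\theta$ averages logistic functions of $\{R(\theta)-R(T(U_k))\}/\tau$ over independent sources $U_k$. For continuous $R$ and $\tau>0$, it is a continuous function of these ranks and stays away from $0$ and $1$. Hence
$$
\mathcal D\text{ is a weakly continuous function of the joint law of }\bigl(A,R(T(U))\bigr).\tag{2.2}
$$
This is all we use about $\mathcal D$.

### 2.3 Our Approach: Shells with a Thickness

With the exact contour, the depth penalty is the excess score $\Delta_a(\theta)=S(a,\pi(\theta))-S(a,a)$. At normal displacement $y$ from a point $x$ of a regular shell, Taylor's formula gives, uniformly in $x$ as $y\to0$,
$$
\Delta_a=\{1+o(1)\}\frac{y^2}{w_a(x)^2},\qquad
w_a(x)=\Bigl\{1+\frac1{2a(1-a)}\Bigr\}^{-1/2}\frac1{\|\nabla\pi(x)\|}.\tag{2.3}
$$
The sampler can therefore afford a thickness of order $\sqrt\gamma\,w_a(x)$, while $M$ points on the shell have spacing of order $M^{-1/m}$. This suggests the parameter $\gamma M^{2/m}$.

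The difficulty is that a minimizer may have structure at the scale of the spacing, so $h_M$ cannot be replaced by an entropy. We keep that structure inside a local variational problem and show that it enters the limit through a single function.

## 3 The Learned Distribution

### 3.1 Fixed Tuning

It is useful to allow one extra term. For a positive continuous function $\varpi$ on $\mathbb T$, let
$$
\mathcal L_M^\varpi(T)=\mathcal L_M(T)-\gamma\,\frac{d-1}{d}\,\mathbb E\log\varpi(T(U)).\tag{3.1}
$$
The original loss is the case $\varpi\equiv1$. A smooth network maps each source sphere to a set of zero volume, so one might hope that it cannot exploit a thick shell. Smoothness alone gives no such protection.

**Proposition 1 (Networks reach the unrestricted optimum).** *For each $M\ge2$, the infimum of $\mathcal L_M^\varpi$ over measurable maps into $\mathbb T$ equals its infimum over one-hidden-layer SiLU networks, of arbitrary width, that map the unit ball into $\mathbb T$.*

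The proof is in Appendix A.2. Below, a sequence is *asymptotically optimal* if its objective value is within $o(1)$ of the optimum as $M\to\infty$.

**Theorem 1.** *Let $R$ be positive and continuous on $\mathbb T$. Fix $\gamma>0$ and any $\mathcal D$ satisfying (2.2). If $T_M$ is asymptotically optimal for $\mathcal L_M^\varpi$, then every weak limit point of $Q_{T_M}$ has a Lebesgue density of the form*
$$
\varpi(\theta)\,\phi\{R(\theta)\}.
$$
*Its conditional law given $R(\Theta)$ is thus that of the Bayes posterior with prior $\varpi$. For the original loss, the prior is flat.*

The proof is in Appendix A.3. The weights, the temperature and the lookup table affect only $\phi$, which allocates mass between likelihood shells. Suppose $\pi$ is a strictly increasing function of $R$. Then the limiting law on regular shells inside the box is $\mu_a$, and no fixed choice of these tuning parameters changes it.

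### 3.2 Vanishing Entropy Weight

We now give the method the exact contour and let the depth constraint become exact. Take the parameter space to be $\mathbb R^d$. Assume that $\pi$ is continuous and that, for some $c_0>0$,
$$
\pi(\theta)\le\exp(-\|\theta\|^{c_0})\quad\text{for all large }\|\theta\|.\tag{3.2}
$$
After rescaling, training maximizes
$$
\int_0^1J_M^a(K_T^a)\,da,\qquad J_M^a(K)=h_M(K)-\frac1{\gamma_M}\int\Delta_a\,dK,\tag{3.3}
$$
where $J_M^a(K)=-\infty$ if the penalty is infinite. Throughout this subsection,
$$
\gamma_M\to0,\qquad\lambda_M=\gamma_M M^{2/(d-1)}.
$$
Call a regular depth *diffuse* if every level set of $\|\nabla\pi\|$ in $L_a$ has zero area.

**Theorem 2.** *There is a function $\chi:(0,\infty)\to(0,\infty)$, depending only on $d$, such that $r^{m}\chi(r)$ is nondecreasing, the limits*
$$
\lim_{r\to0}\chi(r)\qquad\text{and}\qquad\lim_{r\to\infty}\chi(r)/r
$$
*are positive and finite, and the following holds. Let $a$ be regular and let $K_M$ be asymptotically optimal for $J_M^a$.*

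*(i) If $\lambda_M\to0$, then $K_M\Rightarrow\nu_a$.*

*(ii) If $\lambda_M\to\infty$, then $K_M\Rightarrow\mu_a$.*

*(iii) If $\lambda_M\to\lambda\in(0,\infty)$ and $a$ is diffuse, then $K_M$ converges weakly to the law on $L_a$ with surface density*
$$
\kappa^{m}\,\chi\bigl(\kappa\sqrt\lambda\,w_a(x)\bigr),\tag{3.4}
$$
*where $\kappa>0$ is chosen to make the total mass one.*

The proof is in Appendix A.4. Density (3.4) is nearly constant where the shell is thin relative to the spacing, and nearly proportional to the thickness where it is thick.

Could a small positive $\lambda$ still give the MIC distribution? The shells near the peak rule this out. Say that $\pi$ has a *non-spherical peak* if all depths near $1$ are regular and, as $a\uparrow1$,
$$
{\rm vol}(C_a)\to0,\qquad
\mathcal A(L_a)^{d/m}=O\{{\rm vol}(C_a)\},\qquad
\liminf\frac{\max_{L_a}\|\nabla\pi\|}{\min_{L_a}\|\nabla\pi\|}>1.\tag{3.5}
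$$
For example, let $\pi$ be a $C^2$ function of $R$ with positive derivative on $(0,1)$. Suppose $\log R$ is $C^2$ with a unique, well-separated maximum, where its Hessian is nonsingular and not a multiple of the identity. The rescaled shells then converge in $C^1$ to a non-spherical ellipsoid, and (3.5) holds.

**Theorem 3.** *Suppose almost every depth is regular, and let $T_M$ be asymptotically optimal for (3.3) among measurable maps.*

*(i) If $\lambda_M\to0$, then $Q_{T_M}\Rightarrow Q^{\rm MIC}$. If $\lambda_M\to\infty$, then $Q_{T_M}\Rightarrow Q^{\rm vol}$.*

*(ii) If almost every depth is diffuse and $\pi$ has a non-spherical peak, then*
$$
Q_{T_M}\Rightarrow Q^{\rm MIC}\quad\Longleftrightarrow\quad\gamma_M M^{2/(d-1)}\to0 .
$$

The proof is in Appendix A.5.

**Example 1.** Let $Z\sim N_d(s(\theta),I)$, where $s$ is a diffeomorphism with constant Jacobian determinant. Under the flat-prior posterior, $\|z-s(\Theta)\|^2$ is $\chi^2_d$, so $\pi(\Theta)$ is uniform. The posterior density is also a function of $\pi$. Hence $Q^{\rm vol}$ is exactly the flat-prior posterior. For linear $s$, it is also the population law of Martin's ellipsoidal sampler.

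Up to scale, the S-shear model of Kim and Zhai has $s(\theta)=(\theta_1,\theta_2+f(\theta_1))$ with $f(x)=2\sin(2.5x)$. On a shell $s(\theta)-z=r(e_1,e_2)$, with $e_1^2+e_2^2=1$,
$$
\|\nabla\pi\|^2\propto1+2f'(\theta_1)e_1e_2+f'(\theta_1)^2e_2^2 .
$$
This analytic function equals $1$ at $e_2=0$ and averages to $1+f'^2e_2^2$ over the two signs of $e_2$. It is therefore nonconstant, and every depth is diffuse. The peak is non-spherical whenever $f'(z_1)\ne0$. So Theorem 3 applies in full for almost every dataset.

**Remark 1 (The size of the threshold).** The experiments of Kim and Zhai use $d=2$ and $\gamma=0.01$. For a standard bivariate normal contour, the thickness $\sqrt\gamma\,w_a$ equals the spacing $\mathcal A(L_a)/M$ at $M\approx64$ for $a=0.05$ and at $M\approx75$ for $a=0.5$. This comparison is only a guide, but it places the transition at ordinary batch sizes.

## 4 Hypothesis Selection with the Learned Sampler

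When $\pi$ is a strictly increasing function of $R$, every inner credal distribution stitches back to $\pi$. The limits in Theorem 3 then give the same belief and plausibility. They differ in the Bel–Pl spectrum $a\mapsto\nu_a(H)$, which becomes $a\mapsto\mu_a(H)$ under $Q^{\rm vol}$, and in everything computed from it.

**Reversed selections.** Kim and Zhai select the hypothesis with the largest mean depth $\mathbb E_Q\{\pi(\Theta)\mid\Theta\in H\}$, subject to ${\rm Bel}(H)\ge1-\alpha_0$ and $Q(H)-{\rm Bel}(H)\le\beta$. Here ${\rm Bel}(H)=1-\sup_{H^c}\pi$. Their example uses $\alpha_0=0.1$ and $\beta=0.3$.

**Proposition 2 (Distortion from a large batch).** *Let $\varepsilon>0$, $\alpha_0\in(0,1/2)$ and $\beta\ge\alpha_0$. There are an analytic shear model on $\mathbb R^2$, an observation, and a slab $H$ such that*
$$
Q^{\rm MIC}(H)\ge1-\varepsilon,\qquad Q^{\rm vol}(H)\le\varepsilon .
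$$
*Moreover, between $C_{\alpha_0}\cup H$ and $C_{\alpha_0}\cup H^c$, the rule selects the first under $Q^{\rm vol}$ and the second under $Q^{\rm MIC}$.*

The proof is in Appendix A.6.

**Restoring uniform shells.** Theorem 3 suggests keeping $\gamma\ll M^{-2/(d-1)}$. Theorem 1 offers a remedy that does not weaken the entropy term. For positive $C^1$ likelihoods and a small $\delta>0$, use (3.1) with
$$
\varpi(\theta)=\max\{\|\nabla\log R(\theta)\|,\delta\}.
$$
By the coarea formula, the limiting conditional law on a regular level set $\{R=r\}$ is proportional to $\varpi\,d\mathcal A/\|\nabla R\|$. On every level set where the score norm is at least $\delta$, this is $d\mathcal A/r$, which is uniform. The correction needs no contour evaluations. It fixes the law within shells, while depth calibration remains the job of $\mathcal D$.

## 5 Concluding Remarks

In radial transport learning, the batch size helps determine the target distribution. With a vanishing entropy weight, the minimizers have uniform shells below the scale $\gamma M^{2/(d-1)}\asymp1$ and volume-weighted shells above it. In the Gaussian location and S-shear models, the latter limit is the flat-prior posterior, although no prior was specified.

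Several questions remain. We characterize $\chi$ variationally but have no closed form for it, and we give no convergence rates. Theorem 1 covers the stitched loss used in practice, whereas Theorems 2 and 3 use the exact contour. Finally, a narrow network may be unable to fold its shells finely enough to approach the optimum, so width may act as a third scale alongside $\gamma$ and $M$.

## Appendix A. Proof of Theorems

We replace the batch by a Poisson process, free its total mass, and cap its nearest-neighbor distances. The resulting problem is local. For a finite measure $\sigma$ on $\mathbb R^d$ and a cap $b>0$, define
$$
\ell_b(\sigma,x)=\log b-\int_0^b\bigl\{1-e^{-\sigma(B(x,t))}\bigr\}\frac{dt}t,\qquad
G_b(\sigma)=m\int\ell_b(\sigma,x)\,\sigma(dx).
$$
Thus $\ell_b$ is the expected logarithm of the distance from $x$ to a Poisson process of intensity $\sigma$, capped at $b$. For a Borel function $W$ bounded below, let
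$$
P_b(W;E)=\sup\Bigl\{G_b(\sigma)-\int W\,d\sigma:\ \sigma\text{ finite and carried by }E\Bigr\}\ge0 .
$$
We omit $E$ when $E=\mathbb R^d$. Write $|\sigma|$ for total mass, and $N(E,b)$ for the least number of sets of diameter at most $b$ that cover $E$. Constants $C$ may change from line to line. We use four properties.

**(P1)** $P_b(W;E)$ increases with $b$ and $E$. It is subadditive in $E$, and additive over sets at distance at least $b$. Indeed, $\ell_b(\sigma,x)$ increases with $b$, decreases with $\sigma$, and depends only on the mass at distance less than $b$ from $x$.

**(P2)** Removing $\{W\ge m\log b\}$ from $E$ does not change $P_b$. This follows from (P1) and $\ell_b\le\log b$.

**(P3)** $P_{eb}(W;E)\le P_b(W;E)+mN(E\cap\{W<m\log(eb)\},b)$. To see this, apply (P2) and write
$$
G_{eb}(\sigma)-G_b(\sigma)=m\int_b^{eb}\!\int e^{-\sigma(B(x,t))}\sigma(dx)\frac{dt}t .
$$
A set of diameter at most $b$ and mass $v$ contributes at most $ve^{-v}\le1$ to the inner integral.

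**(P4)** If $\Phi$ is $\eta$-Lipschitz on a set carrying $\sigma$, then $G_{\eta b}(\Phi_\#\sigma)\le G_b(\sigma)+m|\sigma|\log\eta$. This holds because $\Phi$ maps $B(x,t)$ into $B(\Phi(x),\eta t)$. Dilations give equality, so
$$
P_{\eta b}\bigl(W(\cdot/\eta)+m\log\eta;\eta E\bigr)=P_b(W;E).
$$

### A.1 Three Lemmas

We begin with boxes and flat shells. Write $y$ for the last coordinate of $\mathbb R^m\times\mathbb R$.

**Lemma 1.** *(i) There is $q\in(0,\infty)$ such that, for every compact box $E$ and continuous $g$,*
$$
\lim_{\epsilon\to0}\epsilon^dP_1(m\log\epsilon-g;E)=q\int_Ee^{dg/m}.
$$
*(ii) There are numbers $p_b(r)$ such that, for all $b,r,s>0$,*
$$
s^mp_b(r)\le P_b\bigl(y^2/r^2;[0,s]^m\times\mathbb R\bigr)\le(s+b)^mp_b(r).\tag{A.1}
$$
*As $b\to\infty$, they increase to a finite limit $p(r)$, and $p_b/p\to1$ uniformly in $r$.*

*(iii) The function $p$ is nondecreasing, and $\Gamma(u)=e^up(e^{u/m})$ is convex. The limits $p_0=p(0+)$ and $p_\infty=\lim_{r\to\infty}p(r)/r$ are positive and finite.*

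*Proof.* We first construct the limits. Let $f(s)$ be either $P_b(-u;[0,s]^d)$ with $k=d$, or the middle term of (A.1) with $k=m$. It is finite, by iterating (P3) from a cap so small that (P2) gives zero. Packing and covering with (P1) yield
$$
\lfloor t/(s+b)\rfloor^kf(s)\le f(t)\le\lceil t/s\rceil^kf(s).
$$
Hence $f(t)/t^k$ has a limit as $t\to\infty$, which lies between $f(s)/(s+b)^k$ and $f(s)/s^k$. This gives (A.1), and also numbers $q_b(u)$ with
$$
s^dq_b(u)\le P_b(-u;[0,s]^d)\le(s+b)^dq_b(u).\tag{A.2}
$$

We next remove the cap. By (P2), $q_1(0)=p_1(r)=0$. For integers $k\ge0$, (P3) gives
$$
q_{e^{k+1}}(0)-q_{e^k}(0)\le Ce^{-dk},\qquad
p_{e^{k+1}}(r)-p_{e^k}(r)\le Ce^{-mk}\bigl(1+re^{-k}\sqrt{k+1}\bigr).
$$
Thus $q=\lim_bq_b(0)$ is finite, and $p(r)-p_{e^j}(r)\le C(1+r)e^{-mj}$ for $j\ge0$.

For lower bounds, note that $\ell_e\ge1/2$ whenever $\sigma$ is at most a small fixed multiple of Lebesgue measure on $\mathbb R^d$ or on $\{y=0\}$. Testing with such measures on $[0,s]^d$, on $[0,s]^m\times\{0\}$ and on $[0,s]^m\times[-r/2,r/2]$ gives $q>0$ and $p(r)\ge(1+r)/C$. This proves (ii), together with
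$$
p(r)\asymp1+r.\tag{A.3}
$$

We now prove (i). The function $q_b$ is a finite limit of suprema of affine functions, so it is convex and continuous. By (P4),
$$
q_b(u)=e^{du/m}q_{be^{u/m}}(0)\ \uparrow\ qe^{du/m}\qquad(b\to\infty).
$$
Cover $E$ by small cubes, and pack it with disjoint closed small cubes. Replace $g$ on each cube by its maximum or minimum, respectively. Then (P1), (P4) and (A.2) give upper and lower Riemann sums, so for fixed $b$,
$$
\lim_{\epsilon\to0}\epsilon^dP_{\epsilon b}(m\log\epsilon-g;E)=\int_Eq_b(g).\tag{A.4}
$$
Raising the cap from $\epsilon e^j$ to $1$ adds at most $C\epsilon^{-d}e^{-dj}$, by (P3) and the bound $N(E,t)\le Ct^{-d}$ for $t\le1$. Letting $j\to\infty$ proves (i).

We finally prove (iii). Monotonicity is immediate, and (A.3) gives $0<p_0<\infty$. By (P4), the limit of $s^{-m}P_b(y^2-u;[0,s]^m\times\mathbb R)$ is $e^up_{be^{u/m}}(e^{u/m})$. This is convex in $u$ and increases to $\Gamma(u)$.

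For $p_\infty$, take $s=r$ in (A.1) and rescale by $1/r$. By (P2), the rescaled problem lives on a fixed box, so (A.4) gives $p_b(r)/r\to\int q_b(-y^2)\,dy$. The uniformity in (ii) then gives $p_\infty=q\int e^{-(d/m)y^2}\,dy$. ∎

Now fix a regular depth $a$ and drop it from $L,\Delta,w$. Besides (2.3), we use two consequences of continuity and (3.2). First, $\Delta$ is bounded away from zero outside every neighborhood of $L$. Second, since $\Delta\ge a\log(1/\pi)-\log2$, there is $r_1\ge e$ with
$$
\Delta(\theta)\ge\log\|\theta\|\quad\text{for }\|\theta\|>r_1.\tag{A.5}
$$

**Lemma 2.** *Let $g$ be bounded and continuous. As $\epsilon,\gamma\to0$, with no relation between them,*
$$
P_1(\Delta/\gamma+m\log\epsilon-g)\sim Z:=\epsilon^{-m}\int_Le^{g}\,p\bigl(e^{g/m}w\sqrt\gamma/\epsilon\bigr)\,d\mathcal A .
$$

*Proof.* Put $W=\Delta/\gamma+m\log\epsilon-g$. By (A.3), the integrand of $Z$ is comparable to $1+\sqrt\gamma/\epsilon$, uniformly on $L$.

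We first lower the cap. For all $v>0$ and $t\le1$,
$$
N(\{\Delta<v\},t)\le Ce^{dv}\,t^{-m}(1+\sqrt v/t).
$$
For small $v$, this holds because the set lies within $C\sqrt v$ of $L$. For the remaining $v$, it holds because (A.5) confines the set to a ball of radius $\max(r_1,e^v)$.

Apply this in (P3) with $t=\epsilon e^k\le1$ and $v=\gamma\{m(k+1)+\|g\|_\infty\}$, where $k\ge0$. Once $dm\gamma\le1/2$, the increment at step $k$ is at most $Ce^{-k/2}Z$. Thus, for fixed $j$ and small $\epsilon,\gamma$,
$$
0\le P_1(W)-P_{\epsilon e^j}(W)\le Ce^{-j/2}Z.\tag{A.6}
$$

We next flatten the shell. Fix $b=e^j$ and $\eta\in(1,2)$, and let $\mathbf n$ be the unit normal of $L$. A *patch* consists of a closed cube $I\subset\mathbb R^m$, a chart $\varphi:I\to L$ and a point $x\in\varphi(I)$ with the following property. For some $y_0>0$, the map $\Phi(\xi,y)=\varphi(\xi)+y\mathbf n(\varphi(\xi))$ is $\eta$-bi-Lipschitz on $I\times[-y_0,y_0]$, and there
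$$
|g\circ\Phi-g(x)|\le m\log\eta,\qquad
\frac{y^2}{\eta^2w(x)^2}\le\Delta\circ\Phi\le\frac{\eta^2y^2}{w(x)^2}.
$$
Sufficiently small graph charts over tangent planes have this property, by (2.3). Fine grids in finitely many such charts give two finite families of patches. One covers $L$ with total area at most $\eta\mathcal A(L)$. The other is pairwise disjoint with total area at least $\mathcal A(L)/\eta$. Choose a common $y_0$ below the radius of a tubular neighborhood of $L$.

For one patch, let $E=\Phi(I\times[-y_0,y_0])$ and $\epsilon_\pm=\eta^{\mp2}\epsilon e^{-g(x)/m}$. Applying (P4) to $\Phi$ and to $\Phi^{-1}$ bounds $P_{\epsilon b}(W;E)$ above (upper signs) and below (lower signs) by
$$
P_{\eta^{\mp1}\epsilon b}\Bigl(\frac{y^2}{\eta^{\pm2}\gamma w(x)^2}+m\log\epsilon_\pm;\ I\times[-y_0,y_0]\Bigr).
$$
For small $\gamma$, (P2) lets us replace $[-y_0,y_0]$ by $\mathbb R$. By (P4) and (A.1), the two bounds equal
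$$
\{1+o(1)\}\,|I|\,\epsilon_\pm^{-m}\,p_{b_\pm}\bigl(\eta^{\pm1}w(x)\sqrt\gamma/\epsilon_\pm\bigr),\qquad b_\pm=\eta^{\pm1}be^{g(x)/m},\tag{A.7}
$$
uniformly in $\sqrt\gamma/\epsilon$.

We finally sum over patches. For small $\gamma$, (P2) confines the problem with cap $\epsilon b$ to the tube $|y|\le y_0$. The covering family then gives an upper bound by subadditivity. For small $\epsilon$, the disjoint family gives a lower bound by additivity.

By Lemma 1(iii), $p(r)/(1+r)$ extends to a positive continuous function on $[0,\infty]$. Hence $\log p(e^t)$ is uniformly continuous in $t$. Combining this with Lemma 1(ii), both sums of (A.7) differ from $Z$ by a relative error whose limit superior vanishes as $\eta\downarrow1$ and $j\to\infty$. With (A.6), this proves the lemma. ∎

We now return to batches of fixed size. Put $n=M-1$, and choose $W_M$ and $\epsilon_M$ from the table below. Lemmas 1 and 2 give
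$$
\Psi_M(g):=n^{-1}P_1(W_M+m\log\epsilon_M-g)\longrightarrow\Psi(g)
$$
for every bounded continuous $g$.

| Case | $W_M$ | $\epsilon_M$ | $\Psi(g)$ |
|---|---|---|---|
| box | $0$ on $\mathbb T$, $+\infty$ outside | $n^{-1/d}$ | $q\int_{\mathbb T}e^{dg/m}$ |
| $\lambda_M\to0$ | $\Delta/\gamma_M$ | $n^{-1/m}$ | $p_0\int_Le^g\,d\mathcal A$ |
| $\lambda_M\to\infty$ | $\Delta/\gamma_M$ | $(\sqrt{\gamma_M}/n)^{1/d}$ | $p_\infty\int_Le^{dg/m}w\,d\mathcal A$ |
| $\lambda_M\to\lambda$ | $\Delta/\gamma_M$ | $n^{-1/m}$ | $\int_Le^gp(e^{g/m}\sqrt\lambda\,w)\,d\mathcal A$ |

In the last three rows, $\Psi$ is unchanged if $W_M$ is multiplied by $1+o(1)$. In every row, $m\log\epsilon_M\ge-\log n$ for large $M$.

**Lemma 3.** *Fix $g$. Suppose $u\mapsto\Psi(g+u)$ is differentiable, with derivative ranging over $(0,\infty)$, and choose $u_*$ where the derivative is $1$. For probability measures $K$, put*
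$$
I_M^g(K)=h_M(K)-\int(W_M+m\log\epsilon_M-g)\,dK .
$$
*Then $\sup_KI_M^g(K)\to\Psi(g+u_*)-u_*$. Every asymptotically optimal sequence satisfies*
$$
\int\zeta\,dK_M\to\frac d{dt}\Psi(g+u_*+t\zeta)\Big|_{t=0}
$$
*for each bounded continuous $\zeta$ for which the derivative exists.*

*Proof.* We first compare the batch with a Poisson process. Let $D=\min_{j\ge2}\|X_1-X_j\|$. Then
$$
\mathbb E\log\min(D,1)=-\int\!\!\int_0^1\bigl[1-\{1-K(B(x,t))\}^n\bigr]\frac{dt}t\,K(dx).
$$
For $v\in[0,1]$,
$$
0\le e^{-nv}-(1-v)^n\le nv^2e^{-nv}\le n^{-1}(1-e^{-nv}).
$$
Here we used $e^{nv}(1-v)^n\ge(1-v^2)^n\ge1-nv^2$, and $s^2\le e^s-1$ for $s\ge0$.

It remains to control $\log_+D$. At most $N(B(0,r_1),1)$ of the $M$ points can lie in $B(0,r_1)$ with no neighbor within distance $1$. By exchangeability, $\Pr(D>1)\le C/M+K(\|\theta\|>r_1)$. Also,
$$
\log_+D\le\mathbf 1\{D>1\}\log(2r_1)+\log_+(\|X_1\|/r_1)+\log_+(\|X_2\|/r_1).
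$$
Together with (A.5), these bounds give
$$
\Bigl(1+\frac1n\Bigr)\frac{G_1(nK)}n\le h_M(K)\le\frac{G_1(nK)}n+\frac CM+C\int\Delta\,dK.\tag{A.8}
$$
In the box case, take a ball containing $\mathbb T$ and omit the last term. Otherwise that term equals $C\gamma_M\int W_M\,dK$ and does not affect $\Psi$. Thus, for every bounded continuous $g'$ and every $u$,
$$
\limsup_M\sup_KI_M^{g'}(K)\le\Psi(g'+u)-u.\tag{A.9}
$$

We next prove the matching lower bound. For $\delta\in(0,1)$, choose $u$ where the derivative of $\Psi(g+\cdot)$ is $1+\delta$. Put $\widetilde W_M=W_M+m\log\epsilon_M-g-u$, and let $\sigma_M$ come within $1$ of attaining $P_1(\widetilde W_M)$. For every real $t$,
$$
\Psi_M(g+u+t)\ge\Psi_M(g+u)-1/n+t|\sigma_M|/n .
$$
Letting $M\to\infty$ and then $t\to0$ from both sides shows that $|\sigma_M|/n\to1+\delta$.

Set $K_M'=\sigma_M/|\sigma_M|$. Eventually $nK_M'\le\sigma_M$, so monotonicity of $\ell_1$ gives
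$$
\frac{G_1(nK_M')}n-\int\widetilde W_M\,dK_M'
\ge\frac{G_1(\sigma_M)-\int\widetilde W_M\,d\sigma_M}{|\sigma_M|}
\longrightarrow\frac{\Psi(g+u)}{1+\delta}.
$$
In particular, $-\log n-C\le G_1(nK_M')/n\le0$, so the factor $1+1/n$ in (A.8) costs only $o(1)$. Therefore
$$
\liminf_MI_M^g(K_M')\ge\frac{\Psi(g+u)}{1+\delta}-u\ge\Psi(g+u_*)-u_*-\delta\Psi(g+u),
$$
where the last step uses convexity. Since $u$ stays bounded as $\delta\downarrow0$, the first assertion follows.

Finally, let $K_M$ be asymptotically optimal. Applying (A.9) with $g'=g+t\zeta$ and $u=u_*$ gives
$$
\limsup_M\ t\int\zeta\,dK_M\le\Psi(g+u_*+t\zeta)-\Psi(g+u_*).
$$
Divide by $t$ and let $t\to0$ from both sides. ∎

### A.2 Proof of Proposition 1

Fix a measurable $T$ with finite loss. Contracting toward the center of $\mathbb T$ changes the loss continuously, so we may assume that $T$ takes values in a smaller concentric box. One-hidden-layer networks with a continuous nonpolynomial activation are uniformly dense in the continuous functions on a compact set (Leshno et al., 1993). With Lusin's theorem, this gives networks $T_k$ such that $T_k(U)\to T(U)$ in probability, with ranges in a fixed compact subset of the interior of $\mathbb T$.

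We next prevent near-collisions. Let $\Xi$ be an independent $d\times d$ matrix with independent ${\rm Unif}[-1,1]$ entries, and put $T_{k,t}(u)=T_k(u)+t\Xi u$. For small $t>0$, its range lies in $\mathbb T$. It is again a network, because ${\rm SiLU}(x)-{\rm SiLU}(-x)=x$.

For $v\ne0$, the vector $\Xi v$ has norm at most $d\|v\|$ and density at most $C\|v\|^{-d}$. Treating $\|x\|\ge2dt\|v\|$ and its complement separately gives
$$
\sup_{x,v,t}\ \mathbb E_\Xi\Bigl[\log_+\frac{\max(\|x\|,t\|v\|)}{\|x+t\Xi v\|}\Bigr]^2<\infty.\tag{A.10}
$$

Write $U_j=(1-A)V_j$ and apply (A.10) with $v=U_1-U_j$. For fixed $t$, the variables $\log\|T_{k,t}(U_1)-T_{k,t}(U_j)\|$ are uniformly integrable in $k$, since $\log\|U_1-U_j\|$ is integrable. Their limits are uniformly integrable in $t$, since finite loss makes $\log\|T(U_1)-T(U_j)\|$ integrable. The same holds for the minimum over $j$.

The other loss terms are bounded and weakly continuous. Hence
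$$
\lim_{t\to0}\lim_{k\to\infty}\mathbb E_\Xi\,\mathcal L_M^\varpi(T_{k,t})=\mathcal L_M^\varpi(T).
$$
Some realization of $\Xi$ does at least as well as the average, which proves the proposition. ∎

### A.3 Proof of Theorem 1

Put $\bar h_M=(d/m)h_M+\log n-1-\log(dq/m)$. The box case of Lemma 3, applied with $(m/d)g$, gives
$$
\sup_K\Bigl\{\bar h_M(K)+\int g\,dK\Bigr\}\to\log\int_{\mathbb T}e^g\tag{A.11}
$$
for continuous $g$. It also shows that asymptotically optimal laws converge to the density proportional to $e^g$.

Let $\mathcal M$ be the compact set of laws on $[0,1]\times\mathbb T$ with uniform first marginal. For $\Lambda\in\mathcal M$, let ${\rm Ent}(\Lambda)$ be its differential entropy, set to $-\infty$ if it has no density.

We first bound the entropy term. Suppose $da\,K_M^a(d\theta)\Rightarrow\Lambda$, and let $g(a,\theta)$ be continuous. The supremum in (A.11) is $1$-Lipschitz in $g$ for the uniform norm. Bounded convergence and Jensen's inequality therefore give
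$$
\limsup_M\int_0^1\bar h_M(K_M^a)\,da\le\log\iint e^g\,d\theta\,da-\int g\,d\Lambda .
$$
By the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3), the infimum of the right side over continuous $g$ is ${\rm Ent}(\Lambda)$.

We next show that this bound can be approached. For a positive continuous density $f$ on $\mathbb T$, apply (A.11) with $g=\log f$. This yields laws $K_M$ converging to $f$ with $\bar h_M(K_M)\to-\int f\log f$. The bound is thus attained for every $\Lambda\in\mathcal M$ whose density is a step function of $a$ and is positive and continuous in $\theta$.

Any $\Lambda\in\mathcal M$ is a weak limit of such laws $\Lambda_k$ with $\liminf{\rm Ent}(\Lambda_k)\ge{\rm Ent}(\Lambda)$. Indeed, averaging over a fine product grid preserves the first marginal and cannot decrease entropy. The finitely many resulting step densities in $\theta$ can then be approximated, boundedly and almost everywhere, by positive continuous densities.

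The remaining loss terms are weakly continuous. It follows that every limit point $\Lambda_*$ of the laws of $(A,T_M(U))$ minimizes
$$
\mathcal D(\Lambda)+\frac{\gamma m}d\,{\rm KL}(\Lambda\,\|\,\Lambda_0)\quad\text{over }\mathcal M,\qquad d\Lambda_0\propto da\,\varpi(\theta)\,d\theta .
$$

We finally identify the form of a minimizer. The minimum is finite, so $\Lambda_*$ has a density $f_*$ relative to $\Lambda_0$. Replace $f_*$ by $\mathbb E_{\Lambda_0}\{f_*\mid A,R(\Theta)\}$. This preserves the joint law of $(A,R(\Theta))$, and hence preserves both $\mathcal D$ and membership in $\mathcal M$. By strict convexity of $x\log x$, it lowers the divergence unless $f_*$ is already a function of $(a,R(\theta))$. Integrating over $a$ proves the theorem. ∎

### A.4 Proof of Theorem 2

We first define
$$
\chi(r)=r^{-m}\,\Gamma'(m\log r),
$$
where $\Gamma'$ is the right derivative. Convexity makes $r^m\chi(r)$ nondecreasing. Monotonicity of $p$ gives $\Gamma'\ge\Gamma>0$.

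By Lemma 1, $\Gamma(u)\sim p_0e^u$ as $u\to-\infty$, and $\Gamma(u)\sim p_\infty e^{du/m}$ as $u\to\infty$. The derivative of a convex function lies between its backward and forward difference quotients, so these equivalences can be differentiated. Thus $\chi(0+)=p_0$ and $\chi(r)/r\to dp_\infty/m$.

We next apply Lemma 3 with $g=0$, for which $I_M^0$ differs from $J_M^a$ by a constant. If $\lambda_M\to0$, the derivative in direction $\zeta$ is proportional to $\int_L\zeta\,d\mathcal A$. If $\lambda_M\to\infty$, it is proportional to $\int_L\zeta w\,d\mathcal A$. In both cases it equals $1$ at $\zeta\equiv1$. This proves (i) and (ii).

For (iii), put $\tilde w=\sqrt\lambda\,w$, so that
$$
\Psi(g)=\int_L\tilde w^{-m}\,\Gamma(g+m\log\tilde w)\,d\mathcal A .
$$
The function $\Gamma$ is locally Lipschitz and differentiable outside a countable set. Since the depth is diffuse, for each $u$ the argument $u+m\log\tilde w(x)$ avoids that set for almost every $x$. Dominated convergence gives
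$$
\frac d{dt}\Psi(u+t\zeta)\Big|_{t=0}=\int_L\zeta\,e^u\chi(e^{u/m}\tilde w)\,d\mathcal A .
$$
For $\zeta\equiv1$, this is the derivative of a differentiable convex function, so it is continuous in $u$. It is positive, with limits $0$ and $\infty$. Lemma 3 now yields (3.4) with $\kappa=e^{u_*/m}$. ∎

### A.5 Proof of Theorem 3

We first reduce the problem to single shells. Fix $M$ and let $s_M(a)=\sup_KJ_M^a(K)$. The bounds
$$
h_M(K)\le2m\int\log(1+\|\theta\|)\,dK,\qquad\Delta_a(\theta)\ge a\|\theta\|^{c_0}-C
$$
give $s_M(a)\le C_M\log(2/a)$. The uniform law on a closed ball inside $\{0<\pi<1\}$ gives a lower bound independent of $a$. Hence $s_M$ is integrable.

Since $S(a,q)-a^2$ is affine in $a$, the function $s_M$ is the sum of a convex function and a smooth one. It is therefore continuous on $(0,1)$. A law that is nearly optimal at one depth is then nearly optimal at nearby depths. Using kernels that are constant on countably many intervals shows that the supremum in (3.3) is $\int_0^1s_M(a)\,da$.

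The nonnegative gaps $s_M(a)-J_M^a(K_{T_M}^a)$ thus tend to zero in $L^1(0,1)$. Every subsequence has a further subsequence along which they vanish for almost every $a$. Theorem 2 and bounded convergence prove (i).

We next prove necessity in (ii). Suppose $Q_{T_M}\Rightarrow Q^{\rm MIC}$, while $\lambda_M\to\lambda\in(0,\infty]$ along a subsequence. The same argument gives $Q^{\rm MIC}=\int_0^1K^a\,da$, where $K^a$ is the limit in Theorem 2. Each $K^a$ is carried by $L_a$, so uniqueness of conditional distributions gives $K^a=\nu_a$ for almost every $a$.

By (3.5), there is $\delta>0$ such that $\max w_a/\min w_a>1+2\delta$ for all $a$ near $1$. This excludes $\lambda=\infty$. For finite $\lambda$ and almost every such $a$, (3.4) gives
$$
\chi\bigl(\kappa_a\sqrt\lambda\,w_a(x)\bigr)=\frac{\kappa_a^{-m}}{\mathcal A(L_a)}\quad\text{for almost every }x\in L_a.\tag{A.12}
$$

The function $\chi$ is bounded on bounded sets and asymptotically linear. So there is $r_0$ such that $\chi(r)=\chi(r')$ and $r'\ge(1+\delta)r$ together imply $r'\le r_0$. Apply this to points in (A.12) approaching the minimum and maximum of $w_a$. We obtain
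$$
\kappa_a\sqrt\lambda\,\max w_a\le r_0,\qquad\kappa_a^{-m}\le\mathcal A(L_a)\sup_{r\le r_0}\chi(r).
$$
Thus $\max w_a\le C\mathcal A(L_a)^{1/m}$, with $C$ independent of $a$.

We finally show that this bound prevents the cuts from shrinking. For $a$ near $1$, the function ${\rm vol}(C_a)$ is positive and locally absolutely continuous. By the coarea formula, (2.3) and (3.5), almost everywhere,
$$
-\frac d{da}{\rm vol}(C_a)=\int_{L_a}\frac{d\mathcal A}{\|\nabla\pi\|}
\le\frac{C\mathcal A(L_a)^{d/m}}{\sqrt{1-a}}
\le\frac{C\,{\rm vol}(C_a)}{\sqrt{1-a}} .
$$
Since $(1-a)^{-1/2}$ is integrable, $\log{\rm vol}(C_a)$ stays bounded below as $a\uparrow1$. This contradicts ${\rm vol}(C_a)\to0$. ∎

### A.6 Proof of Proposition 2

Take $Z\sim N_2(s(\theta),I)$ and $z=0$, with
$$
s(\theta)=(\theta_1,\theta_2+f_k(\theta_1)),\qquad f_k(x)=k\tanh(kx).
$$
The contour is $\pi=\exp(-\|s\|^2/2)$. It satisfies (3.2), and every depth is regular. Let $H=\{|\theta_1|\le t\}$. By Example 1, $\Theta_1$ is standard normal under $Q^{\rm vol}$, so $Q^{\rm vol}(H)\le t$ for every $k$.

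We next compute the MIC mass. With $r=\sqrt{-2\log a}$, the shell $L_a$ is the curve
$$
\omega\mapsto\bigl(r\cos\omega,\ r\sin\omega-f_k(r\cos\omega)\bigr).
$$
Its length is at least $2f_k(r)$, which diverges with $k$. Its length outside $H$ stays bounded, because $|f_k'|\le4k^2e^{-2kt}$ there. Thus $\nu_a(H)\to1$ for every $a$, and $Q^{\rm MIC}(H)\to1$.

We finally compare the candidates. Both contain $C_{\alpha_0}$, so both have belief at least $1-\alpha_0$ and satisfy the second constraint. For inner credal laws with $Q(H)\to1$, the mean depth of $C_{\alpha_0}\cup H$ tends to $1/2$, and that of $C_{\alpha_0}\cup H^c$ tends to $(1+\alpha_0)/2$. The two limits are exchanged when $Q(H)\to0$. The errors are bounded in terms of $Q(H)$ and $\alpha_0$ alone. Choosing $t$ small and then $k$ large proves the proposition. ∎
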